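# Aggregate Efficiency after an Audit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large population games, a uniformly random correlation structure makes the number of adopters in a sample of size $n$ nearly binomial, but always with adoption rate $1/2$. We fix a rate $\theta<1/2$ and condition the uniform measure on an *audit*, which certifies that the first $r$ moments of the count are binomial. We study the critical ratio $r/n$ above which the count is generically binomial in total variation. This ratio equals the one needed against an adversary, $\theta(3-2\theta)$, if and only if $\theta\le\theta_0\approx0.1226$. It is of order $(1-2\theta)^2$ as $\theta\to1/2$. For $\theta\le\theta_0$ and ratios below the critical one, a positive fraction of the typical counts are almost never observed, even when the structure is drawn uniformly among $r$-wise independent distributions.

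*Trust, but verify.* (Russian proverb)

## 1 Introduction

Consider a regulator overseeing a platform that shows each user whether $n$ peers have adopted a product. Ten percent of the population has adopted. The regulator cannot inspect all of the exponentially many correlations in a feed, so she checks those up to some order and finds nothing unusual. She has no reason to think that the rest were chosen strategically. May she conclude that users see the same counts as under independent sampling?

The aggregate efficiency benchmark of Mudekereza (2025) suggests that she may. Under the uniform measure on joint distributions of $n$ binary signals, their sum is close to binomial in total variation. However, that measure also forces the adoption rate to be about $1/2$, which the regulator knows to be false. We therefore condition it on what she has verified. The count is exactly binomial when $n$ moment conditions hold (Mudekereza, 2025, Proposition 2). *How many of them must be checked before genericity takes care of the rest?*

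Our main result, Theorem 1, shows that a positive fraction must be checked at every rate $\theta\in(0,1/2)$. It also identifies exactly when genericity reduces this fraction. Let $\theta_0\approx0.1226$ be the root in $(0,1/2)$ of
$$2(1-\theta)(1-2\theta)^2=1.$$
For $\theta\le\theta_0$, a random structure requires asymptotically as deep an audit as one chosen by an adversary. For $\theta>\theta_0$, it requires strictly less (Table 1).

**Table 1: Critical fraction of moment conditions**

| Adoption rate | Adversarial structure | Generic structure |
|---|---|---|
| $0<\theta\le\theta_0$ | $\theta(3-2\theta)$ | $\theta(3-2\theta)$ |
| $\theta_0<\theta<1/2$ | $\theta(3-2\theta)$ | strictly smaller, and between $\frac19(1-2\theta)^2$ and $4(1-2\theta)^2$ |

Returning to the regulator, she must check about $0.28n$ conditions whether or not she trusts the platform. Theorem 2 shows what happens at any smaller fraction. The generic law of the count has holes: every stretch of a certain fixed length near $\theta n$ contains a count of exponentially small probability. Thus, the benchmark can fail without any strategic control of information.

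*— Related literature:* The closest paper is Mudekereza (2025), which extends the sampling equilibrium of Salant and Cherry (2020) to correlated signals. Vellaisamy and Punnen (2001) gave the moment conditions and suggested that most Bernoulli sums are nearly binomial. Chevallier (2011) proved concentration at the symmetric binomial under the uniform measure. Fraiman, Moreno and Ransford (2023) built tests on this result and noted that the measure centers the sum at $n/2$. Fontana and Semeraro (2025) computed the volume of the set of joint distributions with a given law of the sum, a formula we use. We know of no earlier analysis of the count when the uniform measure is conditioned on a growing number of moments.

Work on bounded independence studies *extremal* distributions under the same constraints (Benjamini, Gurel-Gurevich and Peled, 2012; Boppana, Håstad, Lee and Viola, 2019; Derksen, Ivanov, Lee and Viola, 2024). The upper bound in the adversarial column of Table 1 follows from the first of these papers by conditioning. That column serves only as a yardstick, and our contribution is the generic one. Uniformly random contingency tables can also differ sharply from the independence model (Barvinok, 2010; Dittmer, Lyu and Pak, 2020). Our proofs use three classical tools: Walsh's rational interpolation, Chebyshev's alternation argument, and the two-constants theorem.

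*— Organization:* Section 2 defines audits. Section 3 states and discusses the results, and Section 4 concludes. Appendix A contains the proofs.

## 2 Framework

### 2.1 Setup and Preliminaries

Each agent in a unit mass decides whether to adopt. A fraction $\theta\in(0,1/2)$ adopts, and $\theta$ is fixed as $n\to\infty$. Rates above $1/2$ are covered by relabeling the actions. Write $\beta:=1-2\theta$.

An agent observes $x\in\{0,1\}^n$, drawn from a joint distribution $p$ in the simplex $\Delta_n$. The count $|x|=\sum_i x_i$ has law $\mathscr L_n(p)$, and $\mathscr B_n(\theta)$ denotes the binomial law. An *inference procedure* maps each count to a belief about the adoption rate. If a fraction $\sigma(k)$ of agents best respond to count $k$ by adopting, the aggregate best response is
$$T(p):=\sum_{k=0}^n\mathscr L_n(p)(k)\,\sigma(k).$$
The rate $\theta$ is a correlated sampling equilibrium with statistical inference (CoSESI) when $T(p)=\theta$ (Mudekereza, 2025). Replacing $p$ by independent sampling changes $T$ by at most $d_{TV}(\mathscr L_n(p),\mathscr B_n(\theta))$, whatever the payoffs and the inference procedure.

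### 2.2 Audits

**Definition 1 (Audits).** Let $2\le r<n$. The structures passing the *moment audit* of depth $r$ form the set
$$\mathcal M_{n,r}:=\Big\{p\in\Delta_n:\ \sum_{|S|=j}\mathbb E_p\prod_{i\in S}x_i=\binom nj\theta^j\ \text{ for }j\le r\Big\}.$$
Those passing the *full audit* form the set
$$\mathcal I_{n,r}:=\Big\{p\in\Delta_n:\ \mathbb E_p\prod_{i\in S}x_i=\theta^{|S|}\ \text{ for }|S|\le r\Big\}\subseteq\mathcal M_{n,r}.$$

The moment audit checks the first $r$ moments of the count. The full audit checks that any $r$ signals are independent with success probability $\theta$. Both sets are polytopes. *Uniform* refers to normalized Lebesgue measure on them, which is the uniform measure on $\Delta_n$ conditioned on the audited quantities.

**Definition 2 (Critical Depth).** A sequence of depths $2\le r_n<n$ *restores the benchmark* if $d_{TV}(\mathscr L_n(p),\mathscr B_n(\theta))\to0$ in probability when $p$ is uniform on $\mathcal M_{n,r_n}$. The *critical depth* $a(\theta)$ is the infimum of those $a\in[0,1]$ such that every sequence with $\liminf r_n/n>a$ restores the benchmark.

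We compare $a(\theta)$ with $\bar a(\theta):=\theta(3-2\theta)=1-(1-\theta)\beta$.

**Proposition 1 (Adversarial Yardstick).** *The maximum of $d_{TV}(\mathscr L_n(p),\mathscr B_n(\theta))$ over $\mathcal M_{n,r_n}$, or over $\mathcal I_{n,r_n}$, tends to zero if $\liminf r_n/n>\bar a(\theta)$. It stays bounded away from zero if $\limsup r_n/n<\bar a(\theta)$.*

## 3 Generic Audited Structures

### 3.1 Main Result: The Critical Depth

**Theorem 1 (Critical Depth).**

1. *If $0<\theta\le\theta_0$, then $a(\theta)=\bar a(\theta)$, and no sequence with $\limsup r_n/n<\bar a(\theta)$ restores the benchmark. Both statements also hold with the full audit in place of the moment audit.*
2. *If $\theta_0<\theta<1/2$, then $a(\theta)<\bar a(\theta)$.*
3. *If $\theta_0<\theta<1/2$, then $\beta^2/9\le a(\theta)\le4\beta^2$.*

### 3.2 Missing Counts

The lower bounds come from a description of the generic law. Define
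$$\underline a(\theta):=\min\Big\{\bar a(\theta),\ \max\Big\{1-\frac1{2\beta},\ \frac{\beta^2}{2\log(9/\theta)}\Big\}\Big\}\in\Big(0,\frac12\Big).$$

**Theorem 2 (Missing Counts).** *Let $0<\theta<1/2$ and $\limsup r_n/n<\underline a(\theta)$. Let $p$ be uniform on $\mathcal M_{n,r_n}$ or on $\mathcal I_{n,r_n}$. There are constants $c>0$ and $\ell\in\mathbb N$ and nonrandom sets $Z_n\subseteq\{0,\dots,n\}$ such that, for large $n$, $\mathbb E[\mathscr L_n(p)(Z_n)]\le e^{-cn}$ and:*

1. *any $\ell$ consecutive integers in $[(\theta-c)n,(\theta+c)n]$ include an element of $Z_n$;*
2. *all but at most $r_n$ of the counts $k\le(\theta+c)n$ belong to $Z_n$.*

For example, take $r_n=2$. By part 2 and Chebyshev's inequality, a uniformly random pairwise independent sample with rate $\theta<1/2$ typically puts almost all of its mass on at most two counts.

**Corollary 1.** *Under the assumptions of Theorem 2, there is $c'>0$ such that the following hold with probability tending to one.*

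1. *$d_{TV}(\mathscr L_n(p),\mathscr B_n(\theta'))\ge c'$ for every $\theta'\in[0,1]$.*
2. *Suppose adoption pays an agent's type, uniform on $[0,1]$, minus the adoption rate, and not adopting pays zero. For a suitable nonrandom inference procedure, $\theta$ is an equilibrium under independent sampling, but $T(p)\ge\theta+c'$.*

### 3.3 Discussion

Corollary 1.1 reverses the conclusion of the unconditional benchmark: the generic count is far from *every* law that independent sampling can produce.

Total variation covers all inference procedures, and the one in Corollary 1.2 need not be monotone. A regulator who knows that $\sigma$ is monotone needs only closeness of distribution functions. By the method of moments, any $r_n\to\infty$ delivers this. No fixed depth $r$ does, even generically, because Theorem 2.2 produces an atom of mass at least $1/r-o(1)$.

### 3.4 Proof Sketch

Almost all coordinates of $p$ belong to samples with count near $n/2$. Volume therefore pushes probability toward those counts, and the audit limits how much can go there.

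If the audit allows these counts to be exponentially more likely than under independence, the generic law nearly solves a linear program. The solution equioscillates, which creates the missing counts. If the audit allows almost no gain, the generic law is pinned to $\mathscr B_n(\theta)$ near $n/2$. Analytic continuation then turns this extra information into a saving of linearly many moment conditions. At depth $\bar a(\theta)n$, the two cases meet at $\theta_0$.

## 4 Concluding Remarks

For rare actions, genericity does not reduce the fraction of moments that must be audited. For nearly balanced actions, it reduces that fraction from almost one to almost zero. We have not determined the exact value of $a(\theta)$ on $(\theta_0,1/2)$. The upper bounds in Theorem 1.2–1.3 are proved for the moment audit only.

## Appendix A: Proofs for the Main Text

### Preliminaries

Write $r=r_n$, $M:=n-r$, $t:=\theta/(1-\theta)$, $B:=\mathscr B_n(\theta)$ and $H:=\mathscr B_n(1/2)$. We take $n$ large throughout. A quantity is *negligible* if it is at most $e^{-cn}$ for some $c>0$, uniformly in the counts concerned.

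*Likelihood ratios.* Let
$$\mathcal U:=\Big\{u\in\mathbb R^{n+1}:\sum_kB(k)u(k)Q(k)=0\text{ whenever }\deg Q\le r\Big\},\qquad \mathcal W:=\{w\ge0:w-1\in\mathcal U\}.$$
Then $p\in\mathcal M_{n,r}$ if and only if $w_p:=\mathscr L_n(p)/B\in\mathcal W$. For each $w\in\mathcal W$, the exchangeable distribution with count law $Bw$ lies in $\mathcal I_{n,r}$. Since $\sum_k(-1)^k\binom nkQ(k)=0$ when $\deg Q<n$, comparing dimensions gives
$$\mathcal U=\{k\mapsto(-t)^{-k}R(k):\ \deg R<M\}.\tag{1}$$

**Lemma 1 (Test Functions).**

1. *If $\limsup r/n<1-1/(2\beta)$, there is $\delta>0$ such that, for each $k$ with $|k-n/2|\le\delta n$, some $u\in\mathcal U$ has $\|u-\mathbf 1_{\{k\}}\|_\infty$ negligible.*
2. *If $\limsup r/n<\bar a(\theta)$, there are constants $\delta>0$ and $q\in\mathbb N$ and a function $g(k)=t^{-k}R(k)$, with $R$ real and $\deg R<M$, such that $|g|<1$ on $\{0,\dots,n\}$. At the successive counts $k\equiv n \pmod q$ with $|k-\theta n|\le\delta n$, the function $g$ alternates in sign and $|g|>0.99$.*

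*Proof.* Let $b(z):=(z-t)/(1-tz)$ and let $G(z)=\sum_jG_jz^j$ be a polynomial. Divide to obtain $G(z)(1-tz)^M=(z-t)^ME(z)+P(z)$ with $\deg P<M$. Then
$$G-P/(1-tz)^M=b^ME.$$
The polynomial $E$ consists of the nonnegative powers in the Laurent series of $G/b^M$ on $|z|>t$. By Parseval's identity, its $L^2$ norm on the unit circle is at most $\max_{|z|=\rho}|G/b^M|$ for any $\rho\ge1$. Since $|b|=1$ on the unit circle, this also bounds every Taylor coefficient of $b^ME$.

The $j$th Taylor coefficient of $P/(1-tz)^M$ is $t^j$ times a polynomial in $j$ of degree less than $M$. Putting $j=n-k$, we obtain a complex polynomial $R$ with $\deg R<M$ and
$$\max_{0\le k\le n}|G_{n-k}-t^{-k}R(k)|\le\max_{|z|=\rho}|G(z)||b(z)|^{-M}.\tag{2}$$
The identity $|b(z)|^2=1+(|z|^2-1)(1-t^2)/|1-tz|^2$ gives, uniformly in $\phi$ as $\rho\downarrow1$,
$$\log|b(\rho e^{i\phi})|=\kappa(\phi)\log\rho+O(\log^2\rho),\qquad\kappa(\phi):=\frac{1-t^2}{|1-te^{i\phi}|^2}.$$
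Here $\kappa\ge\beta$ and $\kappa(0)=1/\beta$.

*Part 1.* Choose $\delta$ with $\beta M\ge(1/2+2\delta)n$ and take $G=z^{n-k}$. The right side of (2) is at most $\exp(-\delta n\log\rho+O(n\log^2\rho))$, which is negligible for a fixed $\rho$ close to $1$. Take real parts, multiply by alternating signs, and use (1).

*Part 2.* Choose $\delta<1/4$ with $M/\beta\ge(1-\theta+3\delta)n$. Choose $q\ge2$ such that $\kappa(\phi)\ge1/\beta-\delta/2$ for $|\phi|\le2\pi/q$. Let $L=\lfloor\delta n\rfloor$, $L'=\lfloor(1-\theta+\delta)n\rfloor$, and
$$\tilde G(z):=\Big(\frac{1+z}2\Big)^L(1+z+\dots+z^{L'}),\qquad G(z):=\tilde G(e^{i\pi/q}z).$$
The coefficients of $\tilde G$ lie in $[0,1]$ and equal $1$ in degrees $L$ through $L'$.

Let $z=\rho e^{i\phi}$ with $|\phi|\le\pi$. If $|\phi|\le2\pi/q$, then $L+L'\le M/\beta-\delta n$ gives
$$|G/b^M|\le(L'+1)\exp\big(-\tfrac12\delta n\log\rho+O(n\log^2\rho)\big).$$
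Otherwise, $|b|\ge1$ gives $|G/b^M|\le(L'+1)\rho^{L'}(\cos\frac{\pi}{2q}+\rho-1)^L$. Both bounds are negligible for a fixed $\rho$ close to $1$. Take real parts in (2) and multiply by $0.995$. ∎

*Krawtchouk expansions.* For $N\le n$, let $B_N:=\mathscr B_N(\theta)$. In $L^2(B_N)$, let $\Pi_m$ be the projection onto polynomials of degree at most $m$. For $\zeta\in\mathbb C$, put
$$E_\zeta(j):=(1-\zeta)^j(1+t\zeta)^{N-j}=\sum_{l=0}^N\zeta^lP_l(j).$$
This is the product $\prod_{s\le N}\big(1+\zeta\frac{\theta-x_s}{1-\theta}\big)$ at $|x|=j$. Expanding it shows that the $P_l$ are orthogonal, with $\deg P_l=l$ and $\|P_l\|^2=\binom Nlt^l$. Hence $e_\zeta:=(1+t|\zeta|^2)^{-N/2}E_\zeta$ is a unit vector, and
$$\|e_\zeta-\Pi_me_\zeta\|^2=\mathbb P\Big(\mathrm{Bin}\Big(N,\frac{t|\zeta|^2}{1+t|\zeta|^2}\Big)>m\Big),\tag{3}$$
$$|e_\zeta|^2B_N=\mathscr B_N(\chi(\zeta)),\qquad\chi(\zeta):=\frac{\theta|1-\zeta|^2}{1+t|\zeta|^2}.\tag{4}$$
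In particular, $e_1=B_N(0)^{-1/2}\mathbf 1_{\{0\}}$. For real $\zeta\in(-1/t,1)$, $e_\zeta(j)$ is a positive multiple of $s^j$, where $s=(1-\zeta)/(1+t\zeta)$. As $\zeta$ increases over this interval, $s$ decreases from $\infty$ to $0$ and $\chi$ decreases from $1$ to $0$.

If $N=n-k$, then $\binom{k+j}kB(k+j)=\binom nk\theta^kB_N(j)$. Testing against $Q(x)=\binom xkP(x-k)^2$ shows that, for $w\in\mathcal W$ and real $P$,
$$\sum_jB_N(j)\,w(k+j)\,P(j)^2=\|P\|^2\qquad\text{if }k+2\deg P\le r.\tag{5}$$

Finally, let $I_n:=\{k:|k-\theta n|\le n^{2/3}\}$. Since $r\ge2$, Chebyshev's inequality gives, uniformly over $w\in\mathcal W$,
$$d_{TV}(Bw,B)\le\max_{k\in I_n}(w(k)-1)^++o(1).\tag{6}$$

### Proof of Proposition 1

Suppose $\liminf r/n>\bar a(\theta)$. For $k\in I_n$, let $m=\lfloor(r-k)/2\rfloor$ and $P=\Pi_me_1$. Then $B_N(0)P(0)^2=\langle P,e_1\rangle^2=\|P\|^4$. By (5) and (3),
$$w(k)\le1/\mathbb P(\mathrm{Bin}(n-k,\theta)\le m).$$
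For $k=0$ this inequality is Theorem 23 of Benjamini, Gurel-Gurevich and Peled (2012), with zeros and ones exchanged. Since $\bar a(\theta)=\theta+2\theta(1-\theta)$, we have $\liminf m/(n-k)>\theta$ uniformly on $I_n$. Now apply (6).

If $\limsup r/n<\bar a(\theta)$, take $w(k)=1+(-1)^kg(k)$ with $g$ from Lemma 1.2. Then $w\in\mathcal W$ and $d_{TV}(Bw,B)\ge0.99/(2q)-o(1)$. ∎

### Proof of Theorem 1

*Outline.* The lower bounds use Corollary 1.1, which is proved below independently of this theorem. The upper bounds in parts 2 and 3 use the next lemma.

**Lemma 2 (Pinning).** *Let $p$ be uniform on $\mathcal M_{n,r}$. Suppose $\psi\in\mathbb R^{n+1}$ satisfies $\sum\psi^2w=\sum\psi^2$ for all $w\in\mathcal W$, and put*
$$\epsilon:=2\sum_k\big(\psi(k)-\sqrt{H(k)}\big)^2+3(n+1)2^{-n}.$$
*Let $0<\tau\le1/2$. With probability at least $1-\tau$, we have $|w_p(k)-1|\le6\tau$ at every $k$ with $H(k)\ge2\epsilon/\tau^3$.*

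*Proof.* The distributions with a given count law form a product of simplices of dimensions $d_k:=\binom nk-1$ (Fontana and Semeraro, 2025). So $w=w_p$ has density proportional to $\prod_kw(k)^{d_k}$ on the $M$-dimensional polytope $\mathcal W$.

For $s>0$, the map $w\mapsto(w+s)/(1+s)$ sends $\mathcal W$ into itself with Jacobian $(1+s)^{-M}$. Therefore
$$1+s\,\mathbb E\sum_k\frac{d_k}{w(k)}\le\mathbb E\prod_k\Big(1+\frac s{w(k)}\Big)^{d_k}\le(1+s)^{M+\sum_kd_k}.$$
Let $s\downarrow0$ and put $H':=H-2^{-n}$. We get $\mathbb E\sum H'/w\le\sum H'+M2^{-n}$. Expanding the square and using the hypothesis on $\psi$,
$$\mathbb E\sum\big(\psi\sqrt w-\sqrt{H'/w}\big)^2\le\sum\big(\psi-\sqrt{H'}\big)^2+M2^{-n}\le\epsilon.$$

With probability at least $1-\tau$, the random sum on the left is at most $\epsilon/\tau$. At a count $k$ as in the statement, $H'(k)\ge\epsilon/\tau^3$. Thus $h:=\psi(k)/\sqrt{H'(k)}$ and $z:=\sqrt{w(k)}$ satisfy $|h-1|\le\tau$ and $|hz^2-1|\le\tau z$. These force $z\le2$ and then $|z^2-1|\le6\tau$. ∎

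*Part 1.* The condition $\theta\le\theta_0$ is equivalent to $1-1/(2\beta)\ge\bar a(\theta)$. It therefore gives $\underline a(\theta)=\bar a(\theta)$. Combine Corollary 1.1 with Proposition 1, both of which cover either audit.

*Part 2.* Let $x^*:=(1/2-\theta)/(1-\theta)$. The condition $\theta>\theta_0$ is equivalent to $x^*<4\theta(1-\theta)=\chi(-1)$.

*Step 1: The law is pinned near $n/2$.* The solution of $\chi(\zeta)=x^*$ in $(-1/t,1)$ lies in $(-1,1)$. So there are $\gamma_1,\delta_1>0$ such that, for $\zeta\in(-1/t,1)$,
$$|\chi(\zeta)-x^*|\le\gamma_1\quad\Longrightarrow\quad\frac{t\zeta^2}{1+t\zeta^2}\le\theta-2\delta_1.\tag{7}$$
Take $k=\lfloor\theta n\rfloor$, $N=n-k$ and $F(j):=\sqrt{H(k+j)/B_N(j)}$. Then $F(j)$ is proportional to
$$t^{-j/2}\binom{k+j}k^{-1/2}=t^{-j/2}\prod_{l=1}^k(1+j/l)^{-1/2}=\mathbb E\big(t^{-1/2}e^{-X}\big)^j,$$
where $X=\sum_{l\le k}\Gamma_l/l$ and the $\Gamma_l$ are independent Gamma$(1/2,1)$ variables. Hence $F=\int e_\zeta\,d\nu(\zeta)$ for a positive measure $\nu$ on $(-1/t,1)$. By (4),
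$$\sqrt{H(k+j)}=\int\sqrt{\mathscr B_N(\chi(\zeta))(j)}\,d\nu(\zeta).$$
The law $\mathscr B_N(\chi)$ has mass at least $1/(N+1)$ at its mode $\lfloor(N+1)\chi\rfloor$. It follows that
$$\nu\{\zeta:\lfloor(N+1)\chi(\zeta)\rfloor=j\}\le\sqrt{(N+1)H(k+j)}.$$
So $\nu$ has total mass at most $N+1$. Since $k+Nx^*=n/2+O(1)$, Hoeffding's inequality shows that $\nu\{|\chi-x^*|>\gamma_1\}$ is negligible. With $m=\lfloor(\theta-\delta_1)N\rfloor$, the triangle inequality, (3) and (7) now show that $\|F-\Pi_mF\|$ is negligible.

Set $\psi(k+j)=\sqrt{B_N(j)}\,(\Pi_mF)(j)$, and $\psi=0$ below $k$. If $r\ge(\bar a(\theta)-\delta_1)n$, then $k+2m\le r$. By (5), Lemma 2 applies, and $\epsilon$ is negligible at a rate depending only on $\theta$. Take $\tau=\epsilon^{1/6}$. We obtain $\gamma\in(0,1/2-\theta)$, depending only on $\theta$, such that with probability tending to one
$$|w_p(k')-1|\le e^{-\gamma n}\qquad\text{whenever }|k'-n/2|\le\gamma n.\tag{8}$$

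*Step 2: A weighted bound near $\theta n$.* Let $0<\delta\le\delta_1$, to be chosen below, and let $r\ge(\bar a(\theta)-\delta)n$. Suppose $w=w_p$ satisfies (8). Now take any $k\in I_n$, and let $N=n-k$ and $m=\lfloor(\theta-\delta)N\rfloor$, so that $k+2m\le r$.

Let $A:=\{j:|k+j-n/2|\le\gamma n\}$, which excludes $0$. Put $\omega=e^{-\gamma n}$ on $A$ and $\omega=1$ elsewhere. Then $w(k+j)-1\ge-\omega(j)$ for all $j$.

Let $P$ minimize $\sum B_N\omega(e_1-P)^2$ over polynomials of degree at most $m$, and call the minimum $\varepsilon\le1$. The function $\xi:=\omega(e_1-P)$ is orthogonal to those polynomials. Therefore
$$\varepsilon=\langle\xi,e_1\rangle=1-\sqrt{B_N(0)}\,P(0),\qquad\|\xi\|\le1,\qquad\|\xi\mathbf 1_A\|\le e^{-\gamma n/2}.$$
By (5),
$$(w(k)-1)(1-\varepsilon)^2\le\sum_{j\ge1}B_N(j)\omega(j)P(j)^2\le\varepsilon.$$
In view of (6), it remains to show that $\varepsilon$ is negligible.

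*Step 3: Analytic continuation.* By orthogonality,
$$\Phi(\zeta):=\zeta^{-m}(1+t)^{-N/2}\sum_jB_N(j)\xi(j)E_\zeta(j)$$
is a polynomial, and $\Phi(1)=\varepsilon$. On $|\zeta|=e^\delta$, Hoeffding's lemma gives
$$|\Phi(\zeta)|=e^{-\delta m}(1-\theta+\theta e^{2\delta})^{N/2}|\langle\xi,e_\zeta\rangle|\le e^{2\delta^2n}|\langle\xi,e_\zeta\rangle|\le e^{2\delta^2n}.$$

We have $\chi(e^{i\phi})=4\theta(1-\theta)\sin^2(\phi/2)$, which equals $x^*$ at some $\phi^*$. Choose $s\in(0,1)$, depending only on $\theta$, such that $|\chi(e^{\delta+i\phi})-x^*|\le\gamma/2$ whenever $\delta\le s$ and $|\phi-\phi^*|\le s$. On this arc, (4) and Hoeffding's inequality give $\|e_\zeta\mathbf 1_{A^c}\|^2\le2e^{-2\gamma^2n/9}$. Splitting the inner product over $A$ and $A^c$ gives $|\langle\xi,e_\zeta\rangle|\le e^{-\gamma^2n/10}$ there.

Seen from the point $1$, the arc has harmonic measure at least $(s/\pi)\tanh(\delta/2)\ge s\delta/10$ in the disc $|\zeta|<e^\delta$. Since $\log|\Phi|$ is subharmonic,
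$$\log\varepsilon\le2\delta^2n-s\delta\gamma^2n/100.$$
Choose $\delta<\min\{\delta_1,s\gamma^2/200\}$. Then $\varepsilon$ is negligible, so $a(\theta)\le\bar a(\theta)-\delta$.

*Part 3.* For $\theta>\theta_0$ we have $2\log(9/\theta)<9$ and $\bar a(\theta)>1/9$. Thus $a(\theta)\ge\underline a(\theta)\ge\beta^2/9$ by Corollary 1.1.

For the upper bound, suppose $r\ge4\beta^2n$. Take $N=n$, $m=\lfloor r/2\rfloor$, and $\zeta\in(-1/t,1)$ with $\chi(\zeta)=1/2$. Then $\sqrt H=\sqrt B\,e_\zeta$. The success probability $a_0$ in (3) satisfies $(1-a_0)^n=\|\Pi_0e_\zeta\|^2=(\sum\sqrt{BH})^2$. Hence $a_0=(1-\sqrt{1-\beta^2})/2\le\beta^2/2$.

By (5), $\psi=\sqrt B\,\Pi_me_\zeta$ satisfies the hypothesis of Lemma 2, and
$$\sum(\psi-\sqrt H)^2=\mathbb P(\mathrm{Bin}(n,a_0)>m)\le e^{-r/2+(e-1)a_0n}\le e^{-\beta^2n}.$$
On $I_n$, Stirling's formula gives
$$-\frac1n\log H(k)\to\sum_{j\ge1}\frac{\beta^{2j}}{2j(2j-1)}\le\beta^2\log2<\min\{\beta^2,\log2\}.$$
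So $\epsilon/H(k)$ is negligible on $I_n$. Lemma 2 and (6) finish the proof. ∎

### Proof of Theorem 2

*Outline.* We study the mean $\bar w:=\mathbb Ew_p\in\mathcal W$. Lemma 3 gives a first-order condition for it. Lemma 4 turns that condition into closeness to the solution of a linear program. We then locate the zeros of this solution.

Let $\mathcal P$ be the audited polytope, $d$ its dimension, and $D:=\sum_{j\le r}\binom nj$. Since $\mathcal P$ contains the strictly positive product distribution, $2^n-d\le D$.

**Lemma 3 (Shadow Prices).** *There is $v\ge0$ such that $\sum_kv(k)w(k)=1$ for all $w\in\mathcal W$ and, for every $k$,*
$$\binom nk-D\le d\,v(k)\bar w(k)\le\binom nk.$$

*Proof.* Each facet $F$ of $\mathcal P$ is the set where some coordinate $p(x_F)$ vanishes. Choose one such $x_F$ for each facet, so that distinct facets receive distinct coordinates. Let $g_F$ be the norm of the gradient of $p(x_F)$ within the affine hull of $\mathcal P$. Define
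$$\varphi(x_F):=\frac{\mathrm{vol}_{d-1}(F)}{g_F\,\mathrm{vol}_d(\mathcal P)},$$
and set $\varphi(x)=0$ for all other $x$. Decomposing $\mathcal P$ into pyramids over its facets with apex $p'$ gives
$$\sum_x\varphi(x)p'(x)=d\qquad\text{for every }p'\in\mathcal P.\tag{9}$$

By the Brunn–Minkowski inequality, the random coordinate $p(x_F)$ has a log-concave density, whose value at $0$ is $\varphi(x_F)$. Its hazard rate is therefore nondecreasing, so $\mathbb P(p(x_F)>s)\le e^{-\varphi(x_F)s}$. Thus $\varphi(x)\,\mathbb Ep(x)\le1$ for every $x$.

Put $v(k):=\frac{B(k)}{d\binom nk}\sum_{|x|=k}\varphi(x)$. Applying (9) to exchangeable distributions proves the first claim. By symmetry $\mathbb Ep$ is exchangeable, so
$$d\,v(k)\bar w(k)=\sum_{|x|=k}\varphi(x)\,\mathbb Ep(x)\le\binom nk.$$
The deficits in these inequalities sum to $2^n-d\le D$, which gives the lower bound. ∎

**Lemma 4 (Rigidity).** *Let $K$ be a nonempty interval of counts. Suppose $\bar w\ge2$ on $K$ and $\sum_{k\notin K}v(k)\bar w(k)\le\eta$, where $0<\eta\le1/2$. Then there are $w^*\in\mathcal W$ and a set $J$ of counts such that:*

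1. *$w^*\ge2$ on $K$ and $w^*=0$ on $J\setminus K$;*
2. *$(-1)^k$ changes sign at least $M$ times along $J$;*
3. *$B(k)|\bar w(k)-w^*(k)|\le18(n+2)^4\eta^{1/3}$ for all $k$.*

*Proof.* Maximize $\lambda$ over $(\lambda,u)\in\mathbb R\times\mathcal U$ subject to $1+u\ge\lambda\bar w\mathbf 1_K$. The value $\lambda=1$ is feasible, and pairing the constraint with $v$ gives $\lambda\le1/(1-\eta)\le1+2\eta$. Let $(\lambda,u^*)$ be optimal and put $w^*:=1+u^*$.

Linear programming duality provides $v^*\ge0$, with support $J$, such that
$$v^*\perp\mathcal U,\qquad\sum_Kv^*\bar w=1,\qquad\sum v^*=\lambda,\qquad w^*=\lambda\bar w\mathbf 1_K\ \text{ on }J.$$
Here orthogonality refers to counting measure. Part 1 follows. If part 2 failed, some polynomial of degree less than $M$ would have sign $(-1)^k$ on $J$. By (1), this contradicts $v^*\perp\mathcal U$.

For part 3, let $u^\circ:=\bar w-w^*\in\mathcal U$. Since $\sum v^*\bar w=\sum v^*=\lambda$,
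$$\sum v^*|u^\circ|=2(\lambda-1)\le4\eta.\tag{10}$$
Write $C[h](z):=\sum_kh(k)/(z-k)$ for nonreal $z$. If $h\perp\mathcal U$ and $u(k)=(-t)^{-k}R(k)$ lies in $\mathcal U$, then
$$C[hu](z)=R(z)\sum_k\frac{h(k)(-t)^{-k}}{z-k},$$
because $(R(z)-R(k))/(z-k)$ is a polynomial in $k$ of degree less than $M$. Both $B$ and $v^*$ are orthogonal to $\mathcal U$, so
$$C[Bu^\circ]\;C[v^*u^*]=C[Bu^*]\;C[v^*u^\circ].\tag{11}$$

Fix a count $k_0$ and let $z=k_0+is$ with $s=\eta^{1/3}$. Let $k_-$ and $k_+$ be the integers just outside $K$, and put $S(z):=(z-k_-)(k_+-z)$ and $h:=v^*u^*$. Off $K$, both $S$ and $h$ are nonpositive. On $K$, we have $S\ge1$ and $h\ge v^*\bar w/2$. Hence $Sh\ge0$ and $\sum Sh\ge1/2$.

Since $\sum h=0$, the difference $S(z)C[h](z)-C[Sh](z)=-\sum_kkh(k)$ is real. Taking imaginary parts,
$$|S(z)|\,|C[h](z)|\ge\sum_k\frac{s\,S(k)h(k)}{|z-k|^2}\ge\frac s{2(n+2)^2}.$$
Thus $|C[h](z)|\ge s/(2(n+2)^4)$. Also $|C[Bu^*](z)|\le2/s$, and $|C[v^*u^\circ](z)|\le4\eta/s$ by (10). Now (11) gives $|C[Bu^\circ](z)|\le16(n+2)^4$.

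The terms of $C[Bu^\circ](z)$ with $k\ne k_0$ contribute at most $2$ in absolute value. Therefore $B(k_0)|u^\circ(k_0)|\le18(n+2)^4s$. ∎

*Proof of Theorem 2.* Let $K:=\{k:|k-n/2|\le\delta n\}$ and $I:=[(\theta-\delta)n,(\theta+\delta)n]$. We take $\delta>0$ small enough that $I\subset[0,n]$ is disjoint from $K$ and Lemma 1.2 applies on $I$. Step 1 may decrease it further.

*Step 1: Lemma 4 applies with $\eta$ negligible.* Since $1$ is in the relative interior of $\mathcal W$, Lemma 3 gives $\sum v=1$ and $v\perp\mathcal U$. We claim that $v\le e^{-c_0n}$ on $K$, with the same $c_0>0$ for all small $\delta$.

If $\limsup r/n<1-1/(2\beta)$, pair $v$ with the function $u$ of Lemma 1.1. This gives $v(k)\le\|u-\mathbf 1_{\{k\}}\|_\infty$, which proves the claim.

Otherwise, $\limsup r/n<\beta^2/(2\log(9/\theta))$. Write $v=BQ$ with $\deg Q\le r$, so that $\|Q\|_1=1$ in $L^1(B)$. Polynomials of degree at most $r$ in independent Bernoulli$(\theta)$ variables satisfy $\|Q\|_4\le(9/\theta)^{r/4}\|Q\|_2$ (O'Donnell, 2014, Theorem 10.21). Hölder's inequality $\|Q\|_2^3\le\|Q\|_1\|Q\|_4^2$ then yields $\|Q\|_2\le(9/\theta)^{r/2}$. For $k\in K$, Hoeffding's inequality gives
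$$v(k)\le\sqrt{B(k)}\,\|Q\|_2\le e^{-n(\beta/2-\delta)^2}(9/\theta)^{r/2},$$
which again proves the claim.

Since $\limsup r/n<1/2$, we can fix $\delta$ so small that $D\le\frac12\binom nk$ and $H(k)\ge e^{-c_0n/2}$ on $K$. Lemma 3 gives $\bar w(k)\ge H(k)/(2v(k))\ge2$ on $K$. As $d\ge2^{n-1}$, it also gives $\sum_{k\notin K}v\bar w\le2H(K^c)=:\eta$, which is negligible.

Apply Lemma 4 and set $Z_n:=J\setminus K$. Then $\mathbb E[\mathscr L_n(p)(Z_n)]=\sum_{Z_n}B\bar w$ is negligible. Since $|J|\ge M+1$, at most $r$ counts lie outside $J$. This proves part 2.

*Step 2: Alternation.* Write $u^*(k)=w^*(k)-1=(-t)^{-k}R(k)$ with $\deg R<M$, and let $f(x):=t^{-x}R(x)$ for real $x$. Along $J$, we have $|u^*|\ge1$, and $u^*$ changes sign at most twice. So $|f|\ge1$ on $J$, and $f$ changes sign at least $M-2$ times along $J$. Consequently all zeros of $R$ are real, at least $M-2$ lie in $[0,n]$, and each component of $\mathbb R\setminus J$ contains at most two.

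We claim that every closed subinterval of $I$ of length $3q$ contains an integer where $|f|>0.99$. Suppose that one does not. It then contains no point of $J$, but it contains three consecutive counts congruent to $n$ modulo $q$.

Let $g$ be as in Lemma 1.2. The function $f-g$ has the sign of $f$ on $J$ and the sign of $-g$ at those three counts. Inserting three alternating signs into a sequence adds at least two sign changes. So $f-g$ has at least $M$ sign changes. This is impossible because $t^k(f(k)-g(k))$ is a polynomial of degree less than $M$.

*Step 3: The zeros of $R$ have bounded gaps in $I$.* Consider a component of the interior of $I$ with the zeros of $R$ removed, and let $\Lambda$ be its length. On it, counting zeros with multiplicity,
$$(\log|f|)''(x)=-\sum_{R(z)=0}(x-z)^{-2}\le-\Lambda^{-2}.$$
This is immediate if an endpoint is a zero of $R$. Otherwise $\Lambda=2\delta n$, and the sum is at least $(M-2)/n^2\ge\Lambda^{-2}$.

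Suppose $\Lambda\ge16q$. By Step 2, the closure of the component contains integers $k_1<k_2$, within $3q$ of its two ends, where $|f|>0.99$. Since $f$ has constant sign on the component, there is an integer $k$ within $1$ of its midpoint with $u^*(k)=(-1)^kf(k)<0$. As $w^*\ge0$, we have $|f(k)|\le1$. But $k-k_1$ and $k_2-k$ are both at least $\Lambda/4$, so strong concavity gives
$$\log|f(k)|\ge\log0.99+\frac{(k-k_1)(k_2-k)}{2\Lambda^2}\ge\log0.99+\frac1{32}>0,$$
a contradiction.

Hence every subinterval of $I$ of length $48q$ contains three distinct zeros of $R$. By Step 2 it contains a point of $J$, which lies in $Z_n$ because $I$ is disjoint from $K$. This proves part 1 with $\ell=48q+1$. ∎

### Proof of Corollary 1

By Markov's inequality, $\mathscr L_n(p)(Z_n)\le e^{-cn/2}$ with probability tending to one. We work on this event.

*Part 1.* Let $A:=\{k:|k-\theta n|\le\sqrt n\}$. Since $r\ge2$, Chebyshev's inequality gives $\mathscr L_n(p)(A)\ge3/4$. Let $B'=\mathscr B_n(\theta')$. If $B'(A)<1/2$, the distance is at least $1/4$. Otherwise $\theta'=\theta+O(n^{-1/2})$, so $B'(k+1)/B'(k)\to1$ uniformly within distance $\ell$ of $A$. Covering $A$ by disjoint blocks of $\ell$ consecutive integers and using Theorem 2.1 gives $B'(Z_n)\ge1/(2\ell)-o(1)$.

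*Part 2.* Let $\sigma:=\theta\,(1+B(Z_n)-\mathbf 1_{Z_n})$, which takes values in $[0,1]$. Let the belief after count $k$ be the point mass at $1-\sigma(k)$. Then a fraction $\sigma(k)$ of agents adopt after seeing $k$. We have $\sum_kB(k)\sigma(k)=\theta$, whereas
$$T(p)=\theta\big(1+B(Z_n)-\mathscr L_n(p)(Z_n)\big)\ge\theta+\frac{\theta}{2\ell}-o(1).\qquad∎$$
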